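# The optimal use of the intermediate points of cyclic projection sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid algorithm of Dong, He and Cho uses all the points produced during a cyclic sweep. We ask how fast any method can be if it has this information. We answer the question for deterministic methods and unrelaxed projections, taken in a fixed order, onto $N\ge2$ closed convex sets with a common point in an infinite-dimensional Hilbert space. For fixed $N$, the best worst-case mean squared distance to the sets after $n$ sweeps has exact order $(\log n)^{2N-4}/n^2$. It is attained by a new algorithm with fractional momentum, and the lower bound already holds for affine subspaces. We also give two-sided bounds that are uniform in $N$. They show that the rate $1/n$ of the equally weighted hybrid algorithm is optimal exactly when $N$ is at least of order $(\log n)^2$.

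**MSC:** 47H09; 47J25; 90C25; 90C60

**Keywords:** cyclic projections; hybrid algorithm; parallel algorithm; acceleration; oracle complexity

## 1 Introduction

Throughout, $K_1,\dots,K_N$, $N\ge2$, are closed convex subsets of a real Hilbert space $H$, and their intersection $K$ is nonempty. The metric projections $P_k=P_{K_k}$ are nonexpansive, and $K$ is their common fixed point set. Given $x_0\in H$, put
$$d=\operatorname{dist}(x_0,K),\qquad R(x)^2=\frac1N\sum_{k=1}^N\|x-P_kx\|^2 .$$
The *sweep* from $x$ is the list $y_1=P_1x,\ y_2=P_2y_1,\ \dots,\ y_N=P_Ny_{N-1}$.

The classical cyclic algorithm keeps only $y_N$. Dong, He and Cho [1] modified the hybrid method of Nakajo and Takahashi [2] by giving every $y_k$ a positive weight in the cutting half-space. In support of their algorithm they invoked the common view that cyclic (Gauss–Seidel) processing is faster than parallel (Jacobi) processing. This suggests a question: *what is the best possible use of the points $y_1,\dots,y_N$?*

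A *sweep method* is a deterministic rule that knows $N$, $n$ and $x_0$. It chooses the starting points of $n$ sweeps, each as an arbitrary function of the earlier sweeps, and then returns a point $\hat x$. It sees every point of every sweep, but it cannot interfere with a sweep in progress. For infinite-dimensional $H$, let $E_N(n)$ be the infimum, over sweep methods, of the supremum of $R(\hat x)^2$ over all families of sets with $d\le1$.

We prove that, for $n\ge2$,
$$E_N(n)\asymp\frac{(\log n)^{2N-4}}{n^2},$$
with constants depending only on $N$. Uniformly in $N$ and $n$, we prove that
$$E_N(n)=\frac1n\,e^{-\lambda+O(1+\sqrt\lambda)},\qquad \lambda=\int_N^\infty\log\Big(1+\frac{(\log n)^2}{\pi^2x^2}\Big)dx. \tag{1}$$

The accelerated upper bounds come from the following algorithm. Fix $\nu\in(0,1)$ and put
$$q=\cos\frac{\pi\nu}2,\qquad w_k=q^{2k-4}\ \ (2\le k\le N),\qquad w_{N+1}=0,\qquad \sigma_k=w_k-w_{k+1}.$$
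The weights $\sigma_2,\dots,\sigma_N$ are positive and sum to one.

**Algorithm 1** Let $(u_1,\dots,u_N)$ be the sweep from $x_0$. For $m=2,4,8,\dots$, perform the following stage. Put $r=1-1/m$, $T=4m$, $\beta=(1-r^2)^\nu$, and define $\gamma_j$ by $(1-r^2\zeta)^\nu=1-\sum_{j\ge1}\gamma_j\zeta^j$. Set $z_1=x_0$, and $y_{t,k}=u_k$ for all $t\le0$. Writing $h_t=y_{t,1}-\sum_{k=2}^N\sigma_ky_{t,k}$, compute
$$
\begin{cases}
x_t=\sum_{j\ge1}\gamma_jy_{t-j,1}+\beta z_t-\frac1{32}h_{t-1},\\
(y_{t,1},\dots,y_{t,N})=\text{the sweep from }x_t,\\
z_{t+1}=z_t-\beta^{-1}r^{2(T-t)}\big(x_t-y_{t,1}+\frac1{32}h_t\big)
\end{cases}
$$
for $t=1,\dots,T$. Then replace each $u_k$ by $(1-r^2)^2\sum_{j\ge0}(j+1)r^{2j}y_{T-j,k}$. When the allowed number of sweeps is used up, return the current $u_1$.

Note that $\gamma_j>0$ and $\beta+\sum_j\gamma_j=1$. The series reduce to finite sums because $y_{t,k}$ is constant for $t\le0$. By convexity, $u_k\in K_k$ at all times.

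## 2 Relation to the previous work

With projections, equal weights and no relaxation, algorithm (14) of [1] reads as follows.

**Algorithm 2**
$$
\begin{cases}
(y_{j,1},\dots,y_{j,N})=\text{the sweep from }x_j,\\
C_j=\{z\in H:\frac1N\sum_k\|y_{j,k}-z\|^2\le\|x_j-z\|^2\},\\
Q_j=\{z\in H:\langle x_j-z,x_j-x_0\rangle\le0\},\\
x_{j+1}=P_{C_j\cap Q_j}x_0 .
\end{cases}
$$

Its strong convergence is given in [1], without a rate. For plain cyclic projections, Reich and Zalas [3] proved $R^2=o(n^{-1/2})$ for convex sets and $R^2=o(n^{-1})$ for subspaces, the latter exponent being sharp. Jeong et al. [4] obtained dimension-free bounds by determining the numerical ranges of products of projections. The Gearhart–Koshy acceleration [5] and its Krylov extension [6] are sweep methods, so our lower bounds apply to them. For affine sets, symmetric sweeps can be accelerated by conjugate gradients [7], but this requires the reverse order as well.

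A parallel step computes $x-\frac1N\sum_kP_kx$, which is the $1$-Lipschitz gradient of $R^2/2$. Nesterov's method [8, 9] therefore gives $R^2\le4d^2/n^2$ after $n$ parallel steps, for every $N$. When $N=2$, a sweep is a projected gradient step, and [9] gives the same order.

The closest question that we know of is studied by Han et al. [10]. For two affine subspaces, they compare methods that see only a Douglas–Rachford step with methods that also see its two projections. Over all pairs of subspaces, the resulting minimax errors differ by a bounded factor. We are not aware of an earlier determination of the minimax error for fully observed sweeps over three or more sets.

Several tools are borrowed. The proof of Theorem 4.1 is a multiplier argument in the tradition of Zames and Falb [11]; see [12] for its use in optimization. The coefficients $\gamma_j$ are damped fractional difference weights [13], and the use of $h_{t-1}$ follows Popov [14]. The effect of a spectral corner on polynomial acceleration is classical [15]. The adaptive embedding in Lemma 3.5 is Nemirovsky's resisting oracle [16].

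## 3 Preliminaries

Our conventions are these:

- $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants, unless a subscript $N$ allows dependence on $N$;
- complex inner products are linear in the first variable;
- $\mathbb T$ is the unit circle, and $\int$ without a stated measure is the mean over $\mathbb T$;
- $H^2$ and $H^\infty$ are the Hardy spaces of the unit disc, and $\mathcal A=z^{-2}H^\infty$.

**Lemma 3.1** *In Algorithm 2, let $\hat x$ be the point $x_j$, $0\le j<n$, for which $\rho_j^2=\frac1N\sum_k\|y_{j,k}-x_j\|^2$ is smallest. Then $R(\hat x)^2\le4d^2/n$.*

*Proof* As in [1], $K\subset C_j$ and $C_j\cap Q_j\subset Q_{j+1}$. Hence $K\subset C_j\cap Q_j$ and $\|x_j-x_0\|\le d$ for all $j$. Since $x_{j+1}\in Q_j$,
$$\|x_{j+1}-x_j\|^2\le\|x_{j+1}-x_0\|^2-\|x_j-x_0\|^2,$$
so these squares sum to at most $d^2$. Since $x_{j+1}\in C_j$, Minkowski's inequality gives $\rho_j\le2\|x_{j+1}-x_j\|$. Finally, $R(x_j)\le\rho_j$ because $y_{j,k}\in K_k$. □

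For tuples $b=(b_1,\dots,b_N)$ in the complexification of $H$ with $b_1=0$, define
$$\Phi(b,b')=\sum_{k=2}^Nw_k\langle b_k-b_{k-1},b'_k\rangle,\qquad [b]^2=\operatorname{Re}\Phi(b,b),$$
$$h(b)=\sum_{k=2}^Nw_k(b_k-b_{k-1})=\sum_{k=2}^N\sigma_kb_k.$$

**Lemma 3.2** *The function $[\,\cdot\,]$ is a Hilbert norm, and*
$$|\operatorname{Im}\Phi(b,b)|\le\cot\tfrac{\pi\nu}2\,[b]^2,\qquad [b]^2\ge(1-q)q^{2N-4}\sum_k\|b_k\|^2,\qquad \|h(b)\|^2\le2[b]^2.$$

*Proof* Put $\tilde b_k=q^{k-2}b_k$ and $S=\sum_k\|\tilde b_k\|^2$. Then $\Phi(b,b)=S-q\sum_k\langle\tilde b_{k-1},\tilde b_k\rangle$ lies in the disc with center $S$ and radius $qS$. Since $\arcsin q=\frac\pi2(1-\nu)$, the first two inequalities follow. The other assertions follow from
$$2[b]^2=\sum_{k\ge2}w_k\|b_k-b_{k-1}\|^2+\sum_{k\ge2}\sigma_k\|b_k\|^2. \qquad\square$$

The remaining lemmas serve the lower bounds. A *chain* is a sequence of nonzero vectors $Y_1,\dots,Y_N$ in a real or complex Euclidean space such that $Y_1$ is the first basis vector and $\langle Y_k-Y_{k-1},Y_k\rangle=0$ for $k\ge2$. Thus $Y_k$ is the projection of $Y_{k-1}$ onto the line through $Y_k$. Repeating terms of a chain gives a chain, and so does taking the termwise tensor product of two chains.

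**Lemma 3.3** *Let $A_1=0$, $A_2,\dots,A_N\in\mathbb C$, and $G_k=\overline{A_k}(A_k-A_{k-1})$. Suppose that $0<\eta\le1$ and $\sum_{k\ge2}|G_k|\le\eta/20$. Then there is a chain in $\mathbb C^3$, depending continuously on these data, in which the first coordinate of $Y_k$ is*
$$1-\frac{\eta^2}4-\sum_{j=2}^kG_j\qquad(k\ge2).$$

*Proof* Write this coordinate as $1-D_k$, with $D_1=0$. Then $|D_k|\le0.3\eta$ and $D_2$ is real. We look for $Y_k=(1-D_k,A_k,B_k)$ with $B_1=0$. The chain condition becomes
$$\overline{B_k}(B_k-B_{k-1})=L_k:=(1-\overline{D_k})(D_k-D_{k-1})-G_k.$$
Here $L_2=\eta^2/4-D_2^2\ge0.16\eta^2$. For $k\ge3$ we have $L_k=-\overline{D_k}G_k$, so $\sum_{k\ge3}|L_k|\le0.015\eta^2$. Take $B_2=\sqrt{L_2}$.

If $|a|\le1/5$, the map $w\mapsto a-|w|^2$ is a contraction of the disc $|w|\le2|a|$, and its fixed point depends continuously on $a$. For $k\ge3$, take this fixed point with $a=L_k/|B_{k-1}|^2$, and put $B_k=(1+w)B_{k-1}$. The required equation holds, and $|B_k|^2\ge|B_{k-1}|^2-4|L_k|$. By induction, $|B_k|^2\ge0.1\eta^2$ and $|a|\le0.15$ at every step. □

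For $j\ge0$, define
$$\varphi_j(v)=\prod_{l=1}^j\frac{(l-\frac12)^2+v^2}{l^2},\qquad a_j(\alpha)=\prod_{l=1}^j\Big(1+\frac{i\alpha}l\Big),\qquad \lambda(j,v)=\int_j^\infty\log\Big(1+\frac{v^2}{x^2}\Big)dx,$$
and put $a_{-1}=0$. Part (i) below is the source of the logarithms in the lower bound. It writes a real polynomial of degree $2j$, on the boundary of a strip, in the form required by Lemma 3.3.

**Lemma 3.4** *For real $\alpha$ and $v>0$:*

(i) $\varphi_j(\alpha+\frac i2)=\varphi_j(-\alpha-\frac i2)=\overline{a_j(\alpha)}\,\big(a_j(\alpha)-a_{j-1}(\alpha)\big)$;

(ii) $\sum_{j=0}^N|\varphi_j(\alpha\pm\frac i2)|\le3\exp\max\{\pi|\alpha|,\sqrt N\}$;

(iii) $\varphi_j(v)\ge e^{\pi v-\lambda(j,v)}/(8(j+1))$.

*Proof* We have $(l-\frac12)^2+(\alpha+\frac i2)^2=(l-i\alpha)(l-1+i\alpha)$ and
$$a_j-a_{j-1}=\prod_{l=1}^j\frac{l-1+i\alpha}l.$$
As $\varphi_j$ is even, (i) follows. For $j\ge1$ and $\alpha\ne0$, it gives
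$$|\varphi_j(\alpha\pm\tfrac i2)|=\frac{|\alpha|}j|a_j||a_{j-1}|=\big(|a_j|^2-|a_{j-1}|^2\big)\sqrt{1+j^2/\alpha^2}.$$
By telescoping and the product formula for $\sinh$, the sum in (ii) is at most
$$\Big(1+\frac N{|\alpha|}\Big)\frac{\sinh\pi|\alpha|}{\pi|\alpha|}.$$
This is at most $3e^{\pi|\alpha|}$ when $\pi|\alpha|\ge\sqrt N$. The sum increases with $|\alpha|$, so (ii) holds for all $\alpha$.

For (iii), use $\varphi_j(0)=16^{-j}\binom{2j}j^2\ge1/(4(j+1))$ and
$$\varphi_j(v)=\varphi_j(0)\cosh(\pi v)\prod_{l>j}\Big(1+\frac{v^2}{(l-\frac12)^2}\Big)^{-1}.$$
The function $\log(1+v^2/x^2)$ is convex for $x>0$, so its value at $l-\frac12$ is at most its integral over $[l-1,l]$. □

**Lemma 3.5** *Let $H$ be infinite-dimensional, $0<r<1$ and $I\subset\{1,\dots,N\}$. Assume the following.*

(a) *For almost every $z\in\mathbb T$, $(Y_k(z))$ is a chain in $\mathbb C^3$, measurable in $z$. For $k\in I$, the first coordinate of $Y_k$ is the boundary function of some $F_k\in\mathcal A$.*

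(b) *$(Z_k)$ is a chain in $\mathbb R^2$. For $k\in I$, the first coordinate of $Z_k$ is $1/F_k(r)$.*

(c) *There are $J$ disjoint pairs of indices for which the lines $\mathbb RZ_k$ make an angle of at least $\theta\in[0,\pi/2]$.*

*Then, for every method that makes $n$ sweeps and sees only the points $y_k$ with $k\in I$, there are closed affine subspaces $K_k$ with a common point $p$ such that*
$$\|x_0-p\|=1,\qquad\|\hat x-p\|\ge r^{2n},\qquad R(x)^2\ge\mu\|x-p\|^2\quad(x\in H),$$
*where $\mu=\frac JN(1-\cos\theta)$.*

*Proof* We first build a model. Let $\omega$ be the Poisson measure on $\mathbb T$ for the point $r$. Regard $\mathcal H=L^2(\omega;\mathbb C^3\otimes\mathbb C^2)$ as a real Hilbert space, and put
$$X_k=Y_k\otimes Z_k,\qquad S_k=\{f\in\mathcal H:f(z)\in\mathbb CX_k(z)\text{ a.e.}\}.$$
Then $e=X_1$ is a constant unit vector. Write $f^\flat(z)=\langle f(z),e\rangle$. The sweep from $f$ through $S_1,\dots,S_N$ consists of the functions $f^\flat X_k$.

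For two lines at an angle of at least $\theta$, the squared distances of a unit vector to them sum to at least $1-\cos\theta$. Since $\mathbb CX_k(z)\subset\mathbb C^3\otimes Z_k$, condition (c) gives
$$\frac1N\sum_k\operatorname{dist}(f,S_k)^2\ge\mu\|f\|^2. \tag{2}$$

Let $V_j$ consist of those $f$ for which $z^{2j}f^\flat$ belongs to $H^2$ and vanishes at $r$. These are increasing closed subspaces. For $k\in I$ we have $(f^\flat X_k)^\flat=f^\flat F_k/F_k(r)$. Hence the observed points of a sweep from $e+V_j$ lie in $e+V_{j+1}$. Moreover,
$$\|f\|\ge\Big|\int z^{2n}f^\flat\,d\omega\Big|=r^{2n}\qquad(f\in e+V_n). \tag{3}$$

Now assume, by translation, that $x_0=0$. We construct a real linear isometry $U:\mathcal H\to H$ and take $K_k=U(S_k-e)$ and $p=-Ue$. For any such $U$,
$$P_kx=U\big(P_{S_k}(e+U^*x)-e\big). \tag{4}$$
Put $W_0=V_0$, $W_j=V_j\ominus V_{j-1}$ for $1\le j\le n$, and $W_{n+1}=V_n^\perp$. Fix mutually orthogonal, closed, infinite-dimensional subspaces $H_0,\dots,H_{n+1}$ of $H$, and let $U$ map $W_0$ isometrically into $H_0$.

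Denote the successive queries by $\xi_1,\dots,\xi_n$ and the output by $\xi_{n+1}$. When $\xi_j$ is presented, let $U$ map $W_j$ isometrically into $H_j\cap\{\xi_1,\dots,\xi_j\}^\perp$. Whatever the later choices are, $U^*\xi_j$ lies in $V_{j-1}$ and is already determined. For $j\le n$, (4) shows that the reply involves only $U|_{V_j}$, which is also determined. So all replies agree with the final sets $K_k$.

Since $U^*\hat x\in V_n$, inequality (3) gives $\|\hat x-p\|\ge r^{2n}$. The component of $x$ orthogonal to the range of $U$ adds the same amount to $R(x)^2$ and to $\|x-p\|^2$. Thus (2) and $\mu\le1$ give the last assertion. □

We shall apply Lemma 3.5 using the functions
$$s(z)=\frac{1-z}{1+z},\qquad\chi(z)=-\frac{(1-z^2)^2}{4z^2}=-\frac{4s^2}{(1-s^2)^2}.$$
The map $s$ takes the disc onto the right half-plane, where we use principal logarithms and powers. On $\mathbb T\setminus\{\pm1\}$, $s$ is purely imaginary, and
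$$\chi=\eta^2,\qquad\eta:=\frac{2|s|}{1+|s|^2}\in(0,1],\qquad\eta\max\{|s|,|s|^{-1}\}\le2. \tag{5}$$
If $m\ge2$ and $r=(m-1)/(m+1)$, then
$$s(r)=\frac1m,\qquad\frac4{m^2}\le-\chi(r)\le\frac{64}{9m^2},\qquad r^m\ge\frac19. \tag{6}$$

## 4 Main results

We begin with the rate of Algorithm 1. We then construct hard families of affine subspaces and combine the two estimates.

**Theorem 4.1** *Let $K_1,\dots,K_N$ be closed convex subsets of a real Hilbert space with a common point, and let $\nu\in(0,1)$. With $n\ge1$ sweeps, Algorithm 1 returns a point $\hat x$ such that*
$$R(\hat x)^2\le\frac{2^{21}d^2}{N(1-q)\,q^{2N-4}\,n^{1+\nu}}.$$

*Proof* The algorithm commutes with translations, so assume that $P_Kx_0=0$. Consider one stage, and put
$$\epsilon=\tfrac1{32},\qquad b_t=(y_{t,1}-y_{t,k})_{k=1}^N,\qquad g_t=x_t-y_{t,1}+\epsilon h_t.$$
Then $h_t=h(b_t)$. For a sequence $(a_t)$, write $\nabla a_t=a_t-\sum_{j\ge1}\gamma_ja_{t-j}$.

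*Step 1: an energy inequality.* The point $\sum_j\gamma_jy_{t-j,k}+\beta\cdot0$ lies in $K_k$. With $y_{t,0}=x_t$, the variational characterization of $P_k$ gives
$$\langle y_{t,k-1}-y_{t,k},\nabla y_{t,k}\rangle\ge0\qquad(1\le t\le T).$$
Add these inequalities with weight $1$ for $k=1$ and weights $\epsilon w_k$ for $k\ge2$. The result is
$$\epsilon\,\Phi(b_t,\nabla b_t)\le\langle g_t,\nabla y_{t,1}\rangle.$$
By the definition of $x_t$, we have $\nabla y_{t,1}=\beta z_t-g_t+\epsilon(h_t-h_{t-1})$. Young's inequality and Lemma 3.2 now give
$$\epsilon\,\Phi(b_t,\nabla b_t)\le\beta\langle g_t,z_t\rangle-\tfrac12\|g_t\|^2+\epsilon^2[b_t-b_{t-1}]^2.$$
Since $r^{2(T-t)}\le1$, the update of $z_t$ gives
$$r^{2(T-t)}\big(\beta\langle g_t,z_t\rangle-\tfrac12\|g_t\|^2\big)\le\tfrac12\beta^2\big(\|z_t\|^2-\|z_{t+1}\|^2\big).$$
For $t\le0$ we have $b_t=b_0$ and $\nabla b_t=\beta b_0$. Summing, and using $1/m\le1-r^2\le2/m$, we obtain
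$$
\begin{aligned}
\Sigma&:=\sum_{t\le T}r^{2(T-t)}\big(\Phi(b_t,\nabla b_t)-\epsilon[b_t-b_{t-1}]^2\big)\\
&\le16\beta^2d^2+\frac{r^{2T}\beta}{1-r^2}[b_0]^2
\le64m^{-2\nu}d^2+e^{-8}m^{1-\nu}[b_0]^2.
\end{aligned}\tag{7}
$$

*Step 2: a lower bound for $\Sigma$.* Set $b_t=0$ for $t>T$. On $\mathbb T$, define
$$f(\zeta)=\sum_tr^{T-t}b_t\zeta^t,\qquad\tau=1-r\zeta,\qquad W=|\tau|^{\nu-1}\operatorname{Re}\tau.$$
Replacing $b_t$ by $\nabla b_t$ multiplies $f$ by $\tau^\nu$. Replacing it by $b_t-b_{t-1}$ multiplies $f$ by $1-\zeta/r$, whose modulus is $|\tau|/r$. All these series converge absolutely. Extending the sum $\Sigma$ to all integers adds only a nonpositive term, so Parseval's identity gives
$$\Sigma\ge\int\Big(\operatorname{Re}\big(\overline{\tau^\nu}\,\Phi(f,f)\big)-\epsilon r^{-2}|\tau|^2[f]^2\Big).$$

Let $\psi=\pi/2-|\arg\tau|$, so that $\psi\ge\sin\psi=\operatorname{Re}\tau/|\tau|$. By Lemma 3.2 and the concavity of the sine,
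$$
\begin{aligned}
\operatorname{Re}\big(\overline{\tau^\nu}\,\Phi(f,f)\big)
&\ge|\tau|^\nu\Big(\cos(\nu\arg\tau)-\sin(\nu|\arg\tau|)\cot\tfrac{\pi\nu}2\Big)[f]^2\\
&=|\tau|^\nu\frac{\sin\nu\psi}{\sin(\nu\pi/2)}[f]^2\ge\frac2\pi W[f]^2.
\end{aligned}
$$
Also $|\tau|^2\le2\operatorname{Re}\tau\le4W$ and $r\ge1/2$. Therefore
$$\Sigma\ge\Big(\frac2\pi-\frac12\Big)\int W[f]^2\ge\frac18\int W[f]^2. \tag{8}$$

*Step 3: averaging.* At the end of the stage, the tuple $\bar b=(u_1-u_k)_k$ equals
$$(1-r^2)^2\int f\,\zeta^{-T}\tau^{-2}.$$
Since $|\tau|\ge\operatorname{Re}\tau\ge1/m$ and $\int|\tau|^{-2}=(1-r^2)^{-1}$, we have $\int|\tau|^{-4}W^{-1}\le m^{2+\nu}/(1-r^2)$. By the Cauchy–Schwarz inequality, (7) and (8),
$$[\bar b]^2\le8m^{\nu-1}\int W[f]^2\le2^{12}m^{-1-\nu}d^2+\tfrac18[b_0]^2. \tag{9}$$

*Step 4: the successive stages.* For the initial sweep, the tuple $b=(u_1-u_k)_k$ satisfies
$$0\le\sum_{k\ge2}w_k\langle u_{k-1}-u_k,u_k\rangle=\langle h(b),u_1\rangle-[b]^2\le\sqrt2\,d\,[b]-[b]^2.$$
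So $[b]^2\le2d^2$. By (9) and induction, $[b]^2\le2^{13}2^{-i(1+\nu)}d^2$ after $i\ge0$ stages.

These stages and the initial sweep use $2^{i+3}-7$ sweeps. The number $i$ of completed stages thus satisfies $2^{i+4}>n$, which gives $[b]^2\le2^{21}n^{-1-\nu}d^2$. Since $u_k\in K_k$, we have $NR(u_1)^2\le\sum_k\|u_1-u_k\|^2$, and Lemma 3.2 finishes the proof. □

**Theorem 4.2** *Let $H$ be infinite-dimensional, $m\ge2$, and $N=2J+M$ with integers $J\ge1$, $M\ge0$. Put*
$$v_*=\frac{\sqrt N+\log m}\pi,\qquad\Delta=\frac{e^{-\sqrt N}}{30m^2}\sum_{j=0}^M\varphi_j(v_*).$$
*For every sweep method making $n$ sweeps, there are closed affine subspaces $K_1,\dots,K_N$ with a common point $p$ such that $\|x_0-p\|=1$, $\|\hat x-p\|\ge81^{-n/m}$, and*
$$R(x)^2\ge\frac J{4N}\min\{1,\Delta\}\,\|x-p\|^2\qquad(x\in H).$$

*Proof* Put $r=(m-1)/(m+1)$ and $\delta=e^{-\sqrt N}/120$. Let $F_1=1$ and, for $2\le k\le M+2$,
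$$v(z)=\frac{\sqrt N-\log s(z)}\pi,\qquad G_k=\delta\chi\,\varphi_{k-2}(v),\qquad F_k=1-\frac\chi4-\sum_{j=2}^kG_j.$$
The factor $(1-z^2)^2$ in $\chi$ dominates the logarithmic singularities at $\pm1$, so $F_k\in\mathcal A$.

On $\mathbb T\setminus\{\pm1\}$ we have $v=\pm(\alpha+\frac i2)$, where $\alpha$ is real and $\pi|\alpha|\le\sqrt N+\big|\log|s|\big|$. By Lemma 3.4(i),
$$G_k=\overline{A_k}(A_k-A_{k-1}),\qquad A_k=\sqrt\delta\,\eta\,a_{k-2}(\alpha).$$
By Lemma 3.4(ii) and (5),
$$\sum_k|G_k|\le3\delta e^{\sqrt N}\eta^2\max\{|s|,|s|^{-1}\}\le\frac\eta{20}.$$
Lemma 3.3 gives a chain $(Y_k(z))$ of length $M+2$ with first coordinates $F_k(z)$. It is continuous on each open half-circle.

Since $v(r)=v_*$ and $\varphi_j(v_*)>0$, (6) shows that $F_k(r)$ increases with $k$ and that $F_{M+2}(r)\ge1+\Delta$. We construct a real chain
$$Z_k=\varrho_k(\cos\theta_k,\sin\theta_k),\qquad\theta_1=0,\quad\varrho_1=1,\quad\varrho_k=\varrho_{k-1}\cos(\theta_k-\theta_{k-1}). \tag{10}$$
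Suppose that $Z_{k-1}$ has first coordinate $1/F_{k-1}(r)$. As $\theta_k$ runs from $\theta_{k-1}$ to $\pi/2$, the first coordinate of $Z_k$ decreases continuously from this value to zero. Choose $\theta_k$ so that it equals $1/F_k(r)$.

The inequality $\cos a\cos b\ge\cos(a+b)$ for acute angles gives $\varrho_k\ge\cos\theta_k$. Hence $\theta=\theta_{M+2}$ satisfies $\cos^2\theta\le1/(1+\Delta)$, and
$$1-\cos\theta\ge\tfrac12\sin^2\theta\ge\tfrac14\min\{1,\Delta\}.$$
In both chains, let the first and the last term occur $J$ times each. The chains now have length $N$. Apply Lemma 3.5 with $I=\{1,\dots,N\}$, and note that $r^{2n}\ge81^{-n/m}$ by (6). □

**Theorem 4.3** *Let $H$ be infinite-dimensional and $N,n\ge2$. Then*
$$E_N(n)\asymp_N\frac{(\log n)^{2N-4}}{n^2}. \tag{11}$$
*With $\lambda$ as in (1) and an absolute constant $C$,*
$$\frac1n\,e^{-\lambda-C\sqrt\lambda}\lesssim E_N(n)\lesssim\frac1n\,e^{-\lambda},\qquad\lambda\asymp\min\Big\{\log n,\frac{(\log n)^2}N\Big\}. \tag{12}$$
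*Both statements remain true if only closed affine subspaces are admitted.*

*Proof* In Theorem 4.1 take $\nu=1-1/(1+\log n)$. Then $q\ge1/(1+\log n)$, $1-q\gtrsim1$ and $n^{-\nu}\le e/n$. This gives the upper bound in (11). For the lower bound, take $m=n$ and $J=1$ in Theorem 4.2, and use $\varphi_{N-2}(v)\ge v^{2N-4}/((N-2)!)^2$.

To prove (12), put $v_0=(\log n)/\pi$ and $\ell=v_0/N$. Integration gives
$$\lambda=\lambda(N,v_0)=N\Lambda,\qquad\Lambda=2\ell\arctan\ell-\log(1+\ell^2)=\int_0^\ell2\arctan x\,dx.$$
Thus $\Lambda\le\ell^2$ and $\Lambda\asymp\min\{\ell,\ell^2\}$. This proves the estimate for $\lambda$, and also
$$\log(1+4\ell^2)\lesssim\min\{\Lambda,\sqrt\Lambda\},\qquad\arctan\ell\lesssim\sqrt\Lambda. \tag{13}$$

*Upper bound.* If $N\ell^2<1$, then $\lambda<1$ and Lemma 3.1 suffices. Otherwise take $\nu=\frac2\pi\arctan\ell$ in Theorem 4.1. Then $q^{-2}=1+\ell^2$, so
$$q^{-2N}n^{-\nu}=e^{-\lambda},\qquad N(1-q)\ge\frac{N\ell^2}{2(1+\ell^2)}\ge\frac14.$$

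*Lower bound for $N<12$.* Since $\arctan\ell\ge\pi/2-1/\ell$, we have $\lambda\ge\log n-2N-N\log(1+\ell^2)$. By (13), $n^{-1}e^{-\lambda-C\sqrt\lambda}\lesssim n^{-2}$ for a suitable $C$, and (11) applies.

*Lower bound for $N\ge12$.* Use Theorem 4.2 with $m=n$ and $J=\lceil N/(12+\lambda)\rceil\le N/6$. Put $N'=N-3J\ge N/2$. Applying Lemma 3.4(iii) to the last $J$ terms of $\Delta$, we get
$$\Delta\ge\frac J{240Nn}e^{-\lambda(N',v_*)},\qquad\text{and so}\qquad E_N(n)\gtrsim\frac{e^{-\lambda(N',v_*)}}{(12+\lambda)^2\,n}.$$
By (13) and $J\le1+N/(12+\lambda)$,
$$\lambda(N',v_0)-\lambda\le3J\log(1+4\ell^2)\lesssim1+\sqrt\lambda.$$
Since $\partial_v\lambda(N',v)=2\arctan(v/N')$,
$$\lambda(N',v_*)-\lambda(N',v_0)\le\frac{2\sqrt N}\pi\arctan\Big(2\ell+\frac2{\pi\sqrt N}\Big)\lesssim1+\sqrt\lambda.$$
Finally, $\log(12+\lambda)\lesssim1+\sqrt\lambda$. This proves (12). All the hard families used are affine. □

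The next statement follows at once from Lemma 3.1 and (12).

**Corollary 4.1** *If $N\ge(\log n)^2$, then Algorithm 2, with the output of Lemma 3.1, is worst-case optimal among sweep methods up to an absolute factor. Along any sequence of pairs $(N,n)$ with $n\to\infty$, the quantity $nE_N(n)$ stays bounded away from zero if and only if $(\log n)^2/N$ stays bounded.*

The logarithms persist under an error bound.

**Corollary 4.2** *Fix $N$, let $H$ be infinite-dimensional, and let $\kappa$ be sufficiently large in terms of $N$. Consider the families satisfying $\operatorname{dist}(x,K)^2\le\kappa R(x)^2$ for all $x$. For $0<\varepsilon\le1/2$, the least number of sweeps with which a sweep method can guarantee $\operatorname{dist}(\hat x,K)\le\varepsilon d$ on this class is*
$$\asymp_N\sqrt\kappa\,(\log\kappa)^{N-2}\log\frac1\varepsilon.$$

*Proof* For $\rho>0$, put $m=\lceil\rho\sqrt\kappa(\log\kappa)^{N-2}\rceil$. As $\kappa\to\infty$,
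$$\kappa(\log m)^{2N-4}/m^2\to2^{4-2N}\rho^{-2}.$$
If $\rho$ is large in terms of $N$, then $m$ sweeps of Algorithm 1, with $\nu=1-1/(1+\log m)$, halve the distance to $K$. Restarting gives the upper bound. If $\rho$ is small in terms of $N$, the families of Theorem 4.2 with $J=1$ belong to the class and have $K=\{p\}$. A successful method must then have $81^{-n/m}\le\varepsilon$. □

## 5 Comparison with the cyclic and parallel algorithms

To see that the intermediate points are really needed, we apply the same lemmas to methods that discard them. The regular polygon used below corresponds to the corner at $1$ of the region found in [4].

**Proposition 5.1** *Let $H$ be infinite-dimensional and $N,n\ge2$. For every deterministic method that makes $n$ sweeps and sees only their last points, there are closed affine subspaces with $d=1$ and*
$$R(\hat x)^2\gtrsim\min\{1,Nn^{-1-2/N}\}.$$

*Proof* Put $G=\chi s^{2/N-1}/80$ and $F_N=1-\chi/4-G\in\mathcal A$. On $\mathbb T\setminus\{\pm1\}$ we have $\arg G=\pm(\pi/2-\pi/N)$, and $|G|\le\eta/40$ by (5). So we can write $G=bN(1-\bar\xi)$ with $b>0$ and $\xi=e^{\pm2\pi i/N}$. The numbers $A_k=\sqrt b\,(\xi^{k-1}-1)$ then satisfy
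$$\sum_{k=2}^N\overline{A_k}(A_k-A_{k-1})=G,\qquad\sum_{k=2}^N|A_k||A_k-A_{k-1}|\le2|G|\le\frac\eta{20}.$$
Lemma 3.3 gives condition (a) of Lemma 3.5 for $I=\{N\}$.

Take $m=\max\{n,N\}$ and $r=(m-1)/(m+1)$. By (6), $F_N(r)=1+\Delta$, where now
$$\tfrac1{20}m^{-1-2/N}\le\Delta\le2/N.$$
In (10) take $\theta_k=\tau\min\{k-1,N+1-k\}$, and put $L=\lfloor N/2\rfloor$. The first coordinate of $Z_N$ is $\cos^{2L}\tau$. Choose $\tau\in(0,\pi/2)$ to make it $1/(1+\Delta)$.

From $\tau^2\le\log\sec^2\tau$ we get $L\tau^2\le\Delta$, and hence $L\tau\le1$. Therefore $L\tau^2\asymp\Delta$. The angles $\theta_k$ include $0,\tau,\dots,L\tau$, so there are $\lceil L/2\rceil$ disjoint pairs of lines at an angle of at least $L\tau/2$. Lemma 3.5 and $r^n\ge1/9$ give
$$R(\hat x)^2\gtrsim(L\tau)^2\gtrsim Nm^{-1-2/N}.$$
Since $N^{-2/N}\gtrsim1$, this is the claimed bound. □

**Table 1** Best worst-case value of $R^2$ after $n$ rounds of $N$ projections, for $d\le1$

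| Information in one round | $N$ fixed | $(\log n)^2\le N\le n$ |
|---|---|---|
| Parallel step [8, 9] | $\le4/n^2$ | $\le4/n^2$ |
| Cyclic sweep, all points | $\asymp_N(\log n)^{2N-4}/n^2$ | $\asymp1/n$ |
| Cyclic sweep, last point | $\gtrsim n^{-1-2/N}$ | $\gtrsim N/n$ |

These bounds count projections only. Algorithm 1 stores the history of the current stage, and its constants have not been optimized.

## 6 Conclusions

For deterministic methods based on unrelaxed projection sweeps in a fixed order, we have found the optimal dimension-free rate for every fixed number of sets. With three or more sets, keeping the intermediate points gains a power of $n$ over keeping the last point. Even so, a cyclic sweep is worth less in the worst case than a parallel step, and each set after the second costs a further factor $(\log n)^2$. Once the number of sets reaches the order $(\log n)^2$, no acceleration beyond $1/n$ remains, and the equally weighted hybrid algorithm of [1] is optimal up to a constant.
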